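\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\sat}[1]{\langle #1\rangle}
\newcommand{\sle}{\trianglelefteq}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tol}{tol}

\title{A trichotomy for the interrogative agendas of\\ binary, strict and symmetric winning rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

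\begin{document}
\maketitle

\begin{abstract}
A winning rule compares candidates by their scores on the parameters that an agent finds relevant. Its ties form an equivalence relation, the agent's interrogative agenda. We study the sublattices of partition lattices generated by these agendas and by the threshold questions on single parameters. We classify all monotone rules on a binary scale, and all monotone rules on a finite linear scale that are either strictly Paretian, or symmetric and unanimous. There are exactly three types. The agenda lattices are Boolean; or they consist of semilattice congruences and contain the congruence lattice of every finite semilattice; or they contain every finite lattice. For a strictly Paretian rule, a single tie forces the third type. The type determines the lattice logic of agendas. It also determines how many agents are needed to choose an agenda on $n$ parameters by a unanimous, issue-wise strategy-proof procedure without vetoes: two in the first type, $2^{\Theta(n)}$ in the second, while in the third no number suffices once $n$ is large. Finally, for basic agendas of bounded arity, deciding whether a compound agenda ties two candidates takes polynomial time in the first two types, and is PSPACE-complete in the third when the bound is large enough.
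\end{abstract}

\section{Introduction}

Before a committee compares candidates, it has to settle which of their differences matter. Building on the partition semantics of questions \cite{GS} and on interrogative epistemology \cite{BBS}, Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg \cite{CMPTW} model this stage of deliberation algebraically. An agent's \emph{interrogative agenda} is the equivalence relation that identifies the score profiles between which she sees no relevant difference. Groups form new agendas by meets and joins.

Which agendas arise depends on the \emph{winning rule} by which scores are compared. Two rules are analysed in \cite{CMPTW}. Total dominance gives a Boolean algebra of agendas, and the sum rule gives a lattice which is shown not to be distributive. This leaves the main questions about the framework open. How complicated are the agendas of the sum rule? What other behaviour can a winning rule produce? Is the basic non-distributive logic, which is complete for all partition lattices \cite{Whitman}, complete for the agendas of any actual rule? And what does the algebra mean for strategic agents and for model checking, both listed in \cite{CMPTW} as future work?

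We answer these questions for three classes of monotone rules on finite linear scales: all rules with binary scores, all strictly Paretian rules, and all symmetric and unanimous rules. The \emph{agenda lattice} $\A_n$ of a rule is generated, inside the partition lattice of the profiles on $n$ parameters, by the agents' possible agendas and the threshold questions on single parameters. Every rule in these classes falls into exactly one column of the following table.

\begin{center}\small
\begin{tabular}{l|l|l|l}
 & Boolean type & Semilattice type & Universal type\\ \hline
Examples & dominance, lexicographic & min, max & sum, median, leximin\\
Agenda lattices & Boolean & semilattice congruences & contain all finite lattices\\
Valid inequalities & distributive & those of all lattices & those of all lattices\\
Veto number & $2$ & $2^{\Theta(n)}$ & $\infty$ for large $n$\\
Deciding a tie & polynomial time & polynomial time & PSPACE-complete
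\end{tabular}
\end{center}

\noindent The \emph{veto number} is the least size of a committee that can choose an agenda by a unanimous procedure which is strategy-proof on each issue and gives nobody a veto. The last row concerns lattice terms over basic agendas of bounded arity, with a sufficiently large bound for hardness.

The type can be read off the rule. A strictly Paretian rule is of Boolean type if it has no ties, and of universal type as soon as it has one. Thus a single exact trade-off between parameters produces every finite lattice and makes vetoes unavoidable. A symmetric and unanimous rule is of universal type unless it ranks profiles by $\med(\min w,p,\max w)$ for a fixed score $p$.

The proof studies agendas under which one score may change between two values, provided that the other scores satisfy a condition. We call such conditions \emph{guards}. If each of the two values can enable a change that the other does not, guards can simulate arbitrary Boolean conditions. The main difficulty is that lattice operations cannot give an auxiliary parameter a prescribed score. A construction therefore acts in all contexts at once, and we must neutralize the unintended ones. If the simulation is impossible, the guards are monotone, and this forces a Boolean or semilattice structure on the whole rule.

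The closest earlier result on agenda lattices is the non-distributivity lemma of \cite{CMPTW}. We use the theorems of Pudl\'ak and T\r{u}ma \cite{PT} on finite partition lattices, and of Papert \cite{Papert} and Freese and Nation \cite{FN} on semilattice congruences. The form of the classification is inspired by Schaefer's theorem \cite{Schaefer} and its analogue for connectivity \cite{GKMP}. In the latter, too, hardness requires constraints of both polarities, but constants may be substituted freely. Oligarchy theorems for the full partition lattice are due to Mirkin \cite{Mirkin}, Fishburn and Rubinstein \cite{FR}, and Chambers and Miller \cite{CM}. Issue-by-issue aggregation on a given lattice or set of propositions is well understood \cite{Monjardet,DLsp,DLquota,NP,SV}, and we borrow its description by winning coalitions. The contribution here is to determine which aggregation problems winning rules generate. The functions $\med(\min w,p,\max w)$ are known from a different characterization, based on associativity, by Fung and Fu \cite{FF}.

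\paragraph{Structure of this paper.} Section \ref{sec:prelim} defines winning rules and their agenda lattices. Section \ref{sec:guards} develops guards and gives a sufficient condition for universality. Section \ref{sec:class} proves the trichotomy and its logical consequences. Section \ref{sec:vote} determines the veto numbers, and Section \ref{sec:complexity} the complexity of deciding ties. Section \ref{sec:sum} returns to the sum rule and to the particular lattice attached to it in \cite{CMPTW}. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

For a set $W$, let $E(W)$ be the lattice of equivalence relations on $W$, with meet $\sqcap$, join $\sqcup$, bottom $\epsilon$ and top $\tau$. An \emph{issue} is an equivalence relation with two classes. For $\gamma\in E(W)$ and $U\subseteq W$, let $\sat{\gamma}U$ be the union of the $\gamma$-classes meeting $U$. A point is \emph{isolated} if its class is a singleton. Lattice embeddings need not preserve bounds.

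\subsection{Winning rules and their agendas}

The \emph{scale} is a chain $L=\{0,\dots,\ell\}$ with $\ell\geq1$. A \emph{profile} on a finite set $X$ of parameters is an element of $L^X$. Profiles are ordered pointwise by $\leq$, and $\bar a$ is the constant profile with score $a$.

\begin{definition}
A \emph{winning rule} is a sequence of preorders $\preceq_k$ on $L^k$, for $k\geq1$, each containing $\leq$. We write $w\sim_k u$, and say that $w$ and $u$ are \emph{tied}, if $w\preceq_k u\preceq_k w$. The rule is
\begin{enumerate}
\item \emph{binary} if $\ell=1$;
\item \emph{strict} (strictly Paretian) if $w\leq u$ and $w\sim_k u$ imply $w=u$;
\item \emph{symmetric} if every profile is tied with all its permutations and distinct constant profiles are never tied. Thus unanimity is part of this notion.
\end{enumerate}
\end{definition}

An agent selects a list $y_1,\dots,y_k$ of distinct parameters. Her \emph{basic agenda}, of arity $k$, relates $w,u\in L^X$ iff $(w_{y_1},\dots,w_{y_k})\sim_k(u_{y_1},\dots,u_{y_k})$. For total dominance and the sum rule these are the agendas $e_Y$ and $e^\Sigma_Y$ of \cite{CMPTW}. Lists also accommodate lexicographic and weighted rules.

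A \emph{threshold} is an issue `is the score on $x$ at least $a$?', where $1\leq a\leq\ell$. Meets of thresholds are called \emph{product agendas}. They are the products of partitions of $L$ into intervals, and they form a Boolean sublattice $\B_X$ of $E(L^X)$.

\begin{definition}
The \emph{agenda lattice} $\A_X$ is the sublattice of $E(L^X)$ generated by $\B_X$ and the basic agendas. We write $\A_n$ when $|X|=n$.
\end{definition}

Joins in $\A_X$ are those of $E(L^X)$. The lattice $\D$ used for the sum rule in \cite{CMPTW} is generated by meets only and has its own join. We treat it separately in Section \ref{sec:sum}.

For $Y\subseteq X$, a relation $\gamma\in E(L^Y)$ has a \emph{free} extension $\gamma\times\tau$ and a \emph{frozen} extension $\gamma\times\epsilon$ to $L^X$. Both extension maps are lattice embeddings. The first sends generators to generators, and the second is the first followed by a meet with a product agenda. Hence both send $\A_Y$ into $\A_X$. Unless stated otherwise, we extend relations by freezing, and subsets of $L^Y$ by taking cylinders.

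Call $\gamma\in E(L^Y)$ \emph{available} if $\gamma\times\epsilon\in\A_X$ for some finite $X\supseteq Y$. Renaming the auxiliary parameters shows that this then holds for every $X'\supseteq Y$ with $|X'|\geq|X|$. Available relations are therefore closed under meets, joins, renaming of parameters, and both kinds of extension.

\subsection{Congruences of semilattices}

For $p\in L$, the median $a*_pb=\med(a,p,b)$ is a semilattice operation on $L$. It is $\min$ for $p=0$ and $\max$ for $p=\ell$. Regard $(L^X,*_p)$ as a meet-semilattice. Its order is given by $v\sle w$ iff each $v_x$ lies between $p$ and $w_x$. Its least element is $\bar p$, and each principal down-set is a product of chains. Its congruences form a sublattice $\Con(L^X,*_p)$ of $E(L^X)$ containing $\B_X$.

Let $\kappa_v$ be the congruence that answers the question `is $v\sle w$?' about a profile $w$. For a congruence $\gamma$, let $F(\gamma)$ be the set of $\sle$-least elements of its classes. The following duality is standard (cf.~\cite{FN}).

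\begin{lemma}\label{lem:semi}
Let $\gamma,\delta\in\Con(L^X,*_p)$ and $A\subseteq L^X$.
\begin{enumerate}
\item $v\in F(\gamma)$ iff $\gamma\subseteq\kappa_v$, and $\gamma=\bigsqcap_{v\in F(\gamma)}\kappa_v$.
\item $\bigsqcap_{v\in A}\kappa_v\subseteq\kappa_u$ iff $u$ is the $\sle$-join of $\{v\in A\mid v\sle u\}$.
\item $F$ is a dual isomorphism onto the lattice of sets closed under existing $\sle$-joins, including the empty join. Moreover $F(\gamma\sqcup\delta)=F(\gamma)\cap F(\delta)$, and $F(\gamma\sqcap\delta)$ consists of the existing joins $v\vee v'$ with $v\in F(\gamma)$ and $v'\in F(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $v\in F(\gamma)$, $v\sle w$ and $w\mathrel\gamma w'$, then $v\mathrel\gamma(v*_pw')$, so $v\sle w'$. The converse is immediate. If no $\kappa_v$ with $v\in F(\gamma)$ separates two classes, then their least elements lie below each other and coincide.

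2. Let $u'$ be the join in question. No $\kappa_v$ with $v\in A$ separates $u$ from $u'$, so the inclusion forces $u=u'$. If $u=u'$, then $u\sle w$ is a conjunction of conditions $v\sle w$ with $v\in A$.

3. This follows from items 1 and 2.
\end{proof}

For $L=\{0,1\}$ and $p=0$ we identify profiles with subsets of $X$ and write $\Con(2^X)$. The sets $F(\gamma)$ are then the union-closed families containing $\varnothing$, and product agendas correspond to the families $\mathcal P(Y)$.

\section{Switches and guards}\label{sec:guards}

In this section the winning rule is arbitrary. A \emph{switch} is a two-element set $s=\{a,b\}\subseteq L$, and a \emph{step} is a switch consisting of consecutive scores. Let $f^s_z$ be the relation on the single parameter $z$ whose only nontrivial class is $s$. If $s$ is a step, then $f^s_z$ is a product agenda.

\begin{definition}
For $U\subseteq L^Y$ and $z\notin Y$, let $g_s(U;z)\in E(L^{Y\cup\{z\}})$ have as its nontrivial classes the pairs $\{(v,a),(v,b)\}$ with $v\in U$. The set $U$ is an \emph{$s$-guard} if $g_s(U;z)$ is available.
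\end{definition}

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item The $s$-guards are closed under renaming, cylinders, binary unions and intersections, and $U\mapsto\sat\gamma U$ for available $\gamma$.
\item If $s=\{a,b\}$ is a step and $\gamma\in E(L^{Y\cup\{z\}})$ is available, then $\{v\mid(v,a)\mathrel\gamma(v,b)\}$ is an $s$-guard.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The map $U\mapsto g_s(U;z)$ sends cylinders to frozen extensions, unions to joins and intersections to meets. Also
\[g_s(\sat\gamma U;z)=\big(g_s(U;z)\sqcup(\gamma\times\epsilon_z)\big)\sqcap(\epsilon_Y\times\tau_z).\]
2. Take the meet of $\gamma$ and $f^s_z$.
\end{proof}

\begin{definition}
For $d,d'\in L$, write $d\sqsubseteq_sd'$ if every $s$-guard is closed under replacing the score $d$ by $d'$ in one coordinate. The switch $s=\{a,b\}$ is \emph{two-sided} if $a\not\sqsubseteq_sb$ and $b\not\sqsubseteq_sa$. It \emph{points to} $a$ if $b\sqsubseteq_sa$ and $a\not\sqsubseteq_sb$.
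\end{definition}

\subsection{Two-sided switches}

Suppose that $s=\{a,b\}$ is two-sided. Take witnesses to the two failures, and rename them so that they share only the coordinate $x$ being replaced. This gives $s$-guards $P^x_a,P^x_b\subseteq L^{\{x\}\cup C}$ and a \emph{context} $c\in L^C$ such that
\begin{equation}\label{eq:literals}
(d,c)\in P^x_{d'}\iff d=d'\qquad\text{for }d,d'\in s.
\end{equation}
We have no information about these guards in other contexts, or at scores outside $s$. The next proof makes that information unnecessary.

\begin{theorem}\label{thm:universal}
If some switch is two-sided, then there is a constant $n_0$ such that $E(2^n)$ embeds in $\A_{n+n_0}$ for every $n$. Here $2^n$ denotes the $n$-dimensional Boolean cube.
\end{theorem}
\begin{proof}
We may assume $n\geq3$. Let $Z$ be a set of $n$ parameters disjoint from $C$. For each $x\in Z$ take copies $P^x_a,P^x_b$ of the guards above, all using the same $C$, and put
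\[G^x=\sat{f^s_x}(P^x_a\cap P^x_b),\qquad H^x=\sat{f^s_x}P^x_a\cap\sat{f^s_x}P^x_b.\]
Since $\sat\tau P^x_a$ is the whole space and is an $s$-guard, $f^s_x$ is available. Hence $G^x$ and $H^x$ are $s$-guards. For $z\in Z$ and $v\in s^{Z\setminus\{z\}}$ define
\begin{equation}\label{eq:U}
U_{z,v}=\bigcup_{x\in Z\setminus\{z\}}G^x\ \cup\bigcap_{x\in Z\setminus\{z\}}(H^x\cap P^x_{v_x}),\qquad g_{z,v}=g_s(U_{z,v};z).
\end{equation}
Each $g_{z,v}$ is a lattice combination of renamed and frozen copies of three fixed available relations. So the frozen extensions of all the $g_{z,v}$ lie in $\A_{n+n_0}$, for a constant $n_0$.

All the $g_{z,v}$ lie below $f=\bigsqcup_{x\in Z}f^s_x$. Below $f$, meets and joins are computed separately on each $f$-class. Such a class $K$ is a cube $s^A$, where $A$ is the set of parameters in $Z$ whose score lies in $s$, and all other scores are fixed. The sets $G^x$ and $H^x$ are unions of $f$-classes. Whether $K\subseteq G^x$ is the same for all $x\in A$, and likewise for $H^x$. Call $K$ \emph{good} if $A=Z$ and $K\subseteq H^x\setminus G^x$. By \eqref{eq:literals}, the class $s^Z\times\{c\}$ is good.

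Let $K$ be good. On $K$, the sets $P^x_a$ and $P^x_b$ are nonempty, disjoint, and depend only on the score on $x$. So they express $w_x=a$ and $w_x=b$, either in this order for all $x$, or in the opposite order for all $x$. Identify $K$ with $s^Z$, exchanging $a$ and $b$ in the second case. Then $g_{z,v}$ restricts to the atom that identifies the two ends of the edge $\{(v,a),(v,b)\}$.

Let $K$ be any other class. We claim that the restriction of $g_{z,v}$ to $K$ does not depend on $v$. If $z\notin A$, this restriction is the identity. If $z\in A$, then $K\cap H^x\subseteq G^x$ for some $x\neq z$. Indeed, when $A=Z$ this holds because $K$ is not good, and otherwise it holds for any $x\in Z\setminus A$, since $f^s_x$ is trivial on $K$. So on $K$ the intersection in \eqref{eq:U} is contained in the union preceding it, which proves the claim.

Now put
\[\beta=\bigsqcup_{z\in Z}g_{z,\bar a}\ \sqcap\ \bigsqcup_{z\in Z}g_{z,\bar b}.\]
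On a good class, the two joins collapse the stars of two opposite vertices. These stars are disjoint since $n\geq3$, so $\beta$ is the identity there. On every other class, $\beta$ contains all the $g_{z,v}$, by the claim. Thus the relations $g_{z,v}\sqcup\beta$ all agree outside the good classes, and act identically on all good classes. The lattice they generate is therefore isomorphic to the sublattice of $E(s^Z)$ generated by the edges of the cube.

This sublattice is $E(s^Z)$. Any two vertices of the cube are connected by two internally disjoint paths. Join the edges along each path and take the meet of the two results. This gives the atom identifying the two vertices, and the atoms generate $E(s^Z)$.
\end{proof}

\subsection{Trade-offs}

To obtain guards from ties, we duplicate a parameter. Let $\gamma\in E(L^Y)$ be available, $i\in Y$ and $z\notin Y$. Write $v[d]$ for $v$ with its score on $i$ replaced by $d$, and define $\gamma^+$ on $L^{Y\cup\{z\}}$ by
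\[(v,d)\mathrel{\gamma^+}(v',d')\iff v\mathrel\gamma v'\ \text{ and }\ v[d]\mathrel\gamma v'[d'].\]
This is the meet of the free extensions of two copies of $\gamma$, so it is available.

\begin{lemma}\label{lem:copy}
Suppose that $v\mathrel\gamma v'$ and $v_i\neq v'_i$ always imply $\{v_i,v'_i\}=s=\{a,b\}$. Then there is an $s$-guard $U\subseteq L^Y$ such that
\begin{enumerate}
\item $v\in U$ whenever $v\mathrel\gamma v'$ for some $v'$ with $v'_i\neq v_i$;
\item $v\notin U$ whenever $v$ is isolated and $(v[a],v[b])\notin\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The available relation $(\gamma^+\sqcup(\gamma\times\epsilon_z))\sqcap(\epsilon_Y\times\tau_z)$ changes only the score on $z$, and only within $s$. So it is $g_s(U;z)$ for some $U$. In case 1, $\gamma^+$ leads from $(v,v_i)$ to $(v',v'_i)$, and $\gamma\times\epsilon_z$ leads on to $(v,v'_i)$. In case 2, $(v,a)$ is isolated for both relations.
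\end{proof}

\begin{lemma}\label{lem:tradeoff}
Let $\gamma\in E(L^Y)$ be available. Each of the following conditions implies that some switch is two-sided.
\begin{enumerate}
\item There are distinct related profiles $w,u$ such that
\begin{enumerate}
\item $\gamma$ changes the score on each $y$ only between $w_y$ and $u_y$;
\item distinct related points of the cube $B=\prod_y\{w_y,u_y\}$ are antipodal;
\item some point of $B$ is isolated.
\end{enumerate}
\item $\gamma\neq\epsilon$, and $\gamma$ relates no two distinct $\leq$-comparable profiles.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By (a), $B$ is a union of classes. Its set $N$ of non-isolated points is nonempty, proper, and closed under taking antipodes. Choose an edge of $B$ with exactly one end in $N$. Let $i$ be its direction and $s=\{w_i,u_i\}$. Lemma \ref{lem:copy} gives an $s$-guard $U$ with $U\cap B=N$. The chosen edge and its antipodal edge leave $U$ by opposite changes of the score on $i$. So $s$ is two-sided.

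2. Choose distinct related $w,u$ minimizing $\sum_y|w_y-u_y|$. Meet $\gamma$ with the product agenda that collapses, for each $y$, just the interval between $w_y$ and $u_y$. Distinct profiles $v,v'$ related by the result satisfy $|v_y-v'_y|\leq|w_y-u_y|$ for all $y$. By minimality these are all equalities, which gives (a) and (b). The greatest point of $B$ is comparable with its antipode, so it is isolated. Now apply item 1.
\end{proof}

\subsection{Steps that point one way}

\begin{lemma}\label{lem:oneway}
Suppose that the step $s=\{h,t\}$ points to $h$. Then every available $\gamma\in E(L^Y)$ restricts to a congruence of $(s^Y,*_h)$.
\end{lemma}
\begin{proof}
A \emph{$\gamma$-edge} is a pair of related points of $s^Y$ differing in one coordinate. We first show that any two related points of $s^Y$ are connected by $\gamma$-edges.

Otherwise, take a counterexample $w,u$ for which the set $D$ of differing coordinates is as small as possible. Then $|D|\geq2$. Replace $\gamma$ by its meet with $\bigsqcup_{y\in D}f^s_y$. The class of $w$ is now $\{w,u\}$, because a third point would be closer to both and would connect them. Fix $i\in D$, and assume without loss of generality that $w_i=t$ and $u_i=h$.

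Since $h\not\sqsubseteq_st$, there are an $s$-guard $P$ and a context $c$, on fresh parameters, with $(h,c)\in P$ and $(t,c)\notin P$. Let $P^i$ and $P^z$ be its copies at $i$ and $z$, sharing the context parameters, and consider the $s$-guard
\[V=\sat{\gamma^+}(P^i\cap P^z).\]
We have $(w,t)\mathrel{\gamma^+}(u,h)$, so $(w,t,c)\in V$. As $t\sqsubseteq_sh$, also $(w,h,c)\in V$. Hence $(w,h)\mathrel{\gamma^+}(v,d)$ for some $v,d$ with $(v_i,c),(d,c)\in P$. Here $v\in\{w,u\}$ and $d\in s$, so $v=u$ and $d=h$. By the definition of $\gamma^+$, the profile $w[h]$ is related to $u[h]=u$. But $w[h]\notin\{w,u\}$, a contradiction.

Return to the original $\gamma$. By Lemma \ref{lem:closure}.2 and $t\sqsubseteq_sh$, setting one coordinate to $h$ sends each $\gamma$-edge to a $\gamma$-edge or to a point. So this map preserves $\gamma$ on $s^Y$. Every map $v\mapsto v*_hv'$ on $s^Y$ is a composite of such maps.
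\end{proof}

\begin{lemma}\label{lem:transfer}
Let $r,s$ be switches. If $d\not\sqsubseteq_sd'$, where $r=\{d,d'\}$, then ${\sqsubseteq_s}\subseteq{\sqsubseteq_r}$.
\end{lemma}
\begin{proof}
Take an $s$-guard $U$ with $(d,c)\in U$ and $(d',c)\notin U$, and let $x$ be its first coordinate. Let $V$ be any $r$-guard, on fresh parameters. The $s$-guard $\sat{g_r(V;x)}U$ contains $(d',c,v)$ iff $v\in V$. So any replacement of scores that preserves all $s$-guards preserves $V$.
\end{proof}

\section{Three types of winning rule}\label{sec:class}

For $p\in L$ let $M_p(w)=\med(\min w,p,\max w)$. This is the $*_p$-product of the scores in $w$.

\begin{theorem}\label{thm:main}
A binary, strict or symmetric winning rule is of exactly one of the following types.
\begin{description}
\item[Boolean.] $\A_X=\B_X$ for all $X$.
\item[Semilattice.] There are $p\in L$ and $n_0$ such that $\A_X\subseteq\Con(L^X,*_p)$ for all $X$, and $\Con(2^n)$ embeds in $\A_{n+n_0}$ for all $n$.
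\item[Universal.] There is $n_0$ such that $E(2^n)$ embeds in $\A_{n+n_0}$ for all $n$.
\end{description}
Such a rule is of universal type iff it has a two-sided switch. More specifically:
\begin{enumerate}
\item A strict rule is of Boolean type if it ties no two distinct profiles, and of universal type otherwise.
\item A binary rule is of Boolean type if every $\sim_k$ is a product agenda. Failing that, it is of semilattice type if all the $\sim_k$ are congruences for $\min$ or all are congruences for $\max$. Otherwise it is of universal type.
\item A symmetric rule is of semilattice type if there is $p\in L$ such that, for all $k$, $w\preceq_ku$ iff $M_p(w)\leq M_p(u)$. Otherwise it is of universal type.
\end{enumerate}
\end{theorem}

\begin{proof}
The lattices $\Con(2^2)$ and $E(2^2)$ are not distributive. By \cite{Papert}, congruence lattices of semilattices are \emph{meet-semidistributive}:
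\begin{equation}\label{eq:sd}
\alpha\sqcap\beta=\alpha\sqcap\gamma\quad\Longrightarrow\quad\alpha\sqcap(\beta\sqcup\gamma)=\alpha\sqcap\beta.
\end{equation}
This fails in $E(W)$ when $|W|\geq3$. So the types exclude each other. By Theorem \ref{thm:universal}, it remains to show that a rule with no two-sided switch is one of the listed rules of Boolean or semilattice type. Conversely, the listed rules cannot be of universal type, since all their generators are congruences for one operation $*_p$. Assume from now on that no switch is two-sided.

\medskip\noindent\textbf{Strict rules.} By Lemma \ref{lem:tradeoff}.2, each $\sim_k$ is the identity. Hence all basic agendas are product agendas.

\medskip\noindent\textbf{Binary rules.} Let $s=\{0,1\}$. Suppose first that $0\sqsubseteq_s1\sqsubseteq_s0$. Then every guard is empty or full. By Lemma \ref{lem:closure}.2, in each direction $\sim_k$ contains all edges of the cube or none. Let $I$ be the set of directions of the first kind, and let $\gamma$ relate the tied profiles that agree on $I$. Then $\gamma$ is available and contains no edge. A profile lying between two tied profiles is tied with both, so $\gamma$ relates no two distinct comparable profiles. By Lemma \ref{lem:tradeoff}.2, $\gamma=\epsilon$. Thus $w\sim_ku$ iff $w$ and $u$ agree outside $I$, and the rule is of Boolean type.

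Otherwise $s$ points to one of its elements, say $0$; the other case is dual. By Lemma \ref{lem:oneway}, every available relation is a congruence for $\min$. It remains to embed $\Con(2^n)$.

Some guard is neither empty nor full, so some available $\gamma$ is not a product agenda. Hence there are $Y\in F(\gamma)$ and $y\in Y$ with $\{y\}\notin F(\gamma)$. Choose such $\gamma$ and $Y$ with $j=|Y|\geq2$ least. Intersect $F(\gamma)$ with $\mathcal P(Y)$ and with its own images under all permutations of $Y$. By Lemma \ref{lem:semi}, the resulting family belongs to an available relation. It contains $Y$ and no singleton, so by minimality it is $\{\varnothing,Y\}$. Therefore, for all sufficiently large $X$, we have $\kappa_Y\in\A_X$ whenever $Y\subseteq X$ and $|Y|=j$. The same follows for $|Y|>j$ by induction, since for distinct $x,y\in Y$ and $|Y|\geq3$,
\[\kappa_Y=(\kappa_{Y\setminus\{x\}}\sqcap\kappa_{\{x\}})\sqcup(\kappa_{Y\setminus\{y\}}\sqcap\kappa_{\{y\}}).\]
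Take disjoint $C,Z\subseteq X$ with $|C|=j$ and $|Z|=n$. The map $\mathcal F\mapsto\{\varnothing\}\cup\{C\cup Y\mid Y\in\mathcal F\}$ is a lattice embedding on the union-closed families over $Z$ that contain $\varnothing$. By Lemma \ref{lem:semi}, it induces an embedding of $\Con(2^Z)$ in $\A_X$.

\medskip\noindent\textbf{Symmetric rules.} We first orient the steps. For a step $s=\{a,b\}$ we have $(a,b)\sim_2(b,a)$ and $(a,a)\not\sim_2(b,b)$. If $(a,b)$ were tied with neither constant, Lemma \ref{lem:tradeoff}.1 would apply to ${\sim_2}\sqcap(f^s_1\sqcup f^s_2)$. So we can write $s=\{h,t\}$ with $(h,t)\sim_2(h,h)$. The $s$-guard
\[U_s=\{d\in L\mid(d,h)\sim_2(d,t)\}\]
contains $h$ but not $t$. As $s$ is not two-sided, it points to $h$.

Suppose that $r=\{t,t'\}$ is another step containing $t$. If $t'\in U_s$, then $U_s$ separates the elements of $r$. If not, then $\sat{f^s}U_s$ does. Either way, Lemma \ref{lem:transfer} gives
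\begin{equation}\label{eq:chain}
{\sqsubseteq_s}\subseteq{\sqsubseteq_r}.
\end{equation}
We claim that $r$ points to $t$. If it pointed to $t'$, the same argument would give ${\sqsubseteq_r}\subseteq{\sqsubseteq_s}$, and so $t\sqsubseteq_st'$. Since $t\in\sat{f^s}U_s$, we would get $t'\in U_s$, and hence $(t',h)\sim_2(t',t)\sim_2(t',t')$. Exchanging $r$ and $s$ gives $(h,t')\sim_2(h,h)$. Then two distinct constants would be tied, which proves the claim.

Consequently all steps point towards a single score $p$. By \eqref{eq:chain}, for every step $r$, the $r$-guards are preserved when a score is moved towards $p$ along any step lying between $r$ and $p$.

Let $w\in L^k$ be nonconstant, with all scores at least $p$. Let $w_i=b=\max w$ and $r=\{b-1,b\}$. By Lemma \ref{lem:oneway}, $\sim_k$ is a congruence for $\min$ on $r^k$. So each profile in $r^k$ is tied with the pointwise minimum of its permutations. In particular, all profiles in $r^k\setminus\{\bar b\}$ are tied. Let $w'$ be obtained from $w$ by raising every score below $b-1$ to $b-1$. Then $w'\in r^k\setminus\{\bar b\}$, so lowering its $i$-th score to $b-1$ gives a tie. The values of the other scores for which this lowering gives a tie form an $r$-guard. By the previous paragraph, we may lower those scores back to their values in $w$. Thus $w$ is tied with the result of lowering $w_i$ by one.

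By induction, $w$ is tied with the constant $\min w$. Dually, a profile with all scores at most $p$ is tied with the constant $\max w$. Any other profile lies between its pointwise minimum and maximum with $\bar p$, and both of these are tied with $\bar p$. So every $w$ is tied with the constant $M_p(w)$. The constants are strictly ordered, so the rule ranks by $M_p$.

Finally, $M_p$ is a homomorphism for $*_p$, so all basic agendas are congruences. Cut $L$ at a step containing $p$, and let $\pi:L\to\{0,1\}$ send the side of $p$ to $0$ and the other side to $1$. Then $\pi(a*_pb)=\min(\pi a,\pi b)$. Pulling back along $\pi^X$ embeds $E(2^X)$ in $E(L^X)$. For nonempty $Y$, the pullback of $\kappa_Y$ is the join of the basic agenda on $Y$ and the product agenda $\ker\pi^X$. Indeed, it contains both, and the basic agenda relates every profile to a constant one. Hence the pullback embeds $\Con(2^X)$ in $\A_X$.
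\end{proof}

\paragraph{The logic of a winning rule.} Call a lattice inequality or quasi-identity \emph{valid} for a rule if it holds in every $\A_n$.

\begin{corollary}\label{cor:logic}
Consider a binary, strict or symmetric rule.
\begin{enumerate}
\item In the Boolean type, the valid inequalities are those of distributive lattices.
\item In the semilattice type, the congruence lattice of every finite semilattice embeds in some $\A_n$. The valid inequalities are those of all lattices, but \eqref{eq:sd} is valid too.
\item In the universal type, every finite lattice embeds in some $\A_n$. The valid inequalities and quasi-identities are those of all lattices.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 is immediate.

2. Let $S$ be a finite semilattice, and let $S^1$ be $S$ with a new top. Then $\Con(S)$ is an ideal of $\Con(S^1)$, which is a filter of some $\Con(2^n)$ because $S^1$ is a homomorphic image of $2^n$. By \cite{FN}, congruence lattices of semilattices satisfy no nontrivial lattice identity. A failure of an inequality is witnessed by finitely many elements, so it also occurs in the congruence lattice of the finite subsemilattice they generate.

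3. Every finite lattice embeds in a finite partition lattice \cite{PT}, hence in some $E(2^n)$. If a quasi-identity fails in a lattice, take the values of its subterms and the meet of all of them, and close under joins. This is a finite lattice in which it still fails.
\end{proof}

In particular, no rule in these classes has a set of valid inequalities strictly between the basic non-distributive logic and the distributive one.

\section{Agreeing on an agenda}\label{sec:vote}

Let $W$ be finite, and let $\K\subseteq E(W)$ be closed under meets and contain $\epsilon$ and $\tau$. An agenda $e$ \emph{supports} an issue $q$ if $e\subseteq q$, and \emph{rejects} it otherwise. A \emph{ballot} for $\K$ is a set $Q$ of issues such that each member of $\K$ is a meet of members of $Q$.

\begin{definition}
Fix a ballot $Q$. A \emph{procedure} for $m$ agents is a map $\Phi:\K^m\to E(W)$. It is
\begin{enumerate}
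\item \emph{unanimous} if $\Phi(e,\dots,e)=e$ for all $e\in\K$;
\item \emph{strategy-proof} if, whenever $\Phi(e_1,\dots,e_m)$ disagrees with $e_j$ on an issue in $Q$, no change in the report of agent $j$ alone changes the outcome on that issue;
\item \emph{veto-free} if there are no $j$ and $q\in Q$ such that the outcome rejects $q$ whenever $e_j$ does.
\end{enumerate}
The \emph{veto number} $\nu(\K)$ is the least $m$ for which some ballot admits a procedure with all three properties, and is $\infty$ if there is no such $m$.
\end{definition}

Thus the designer may choose the ballot, and may use outcomes outside $\K$.

We recall why strategy-proof procedures vote issue by issue (cf.~\cite{DLsp}). Suppose that one agent's change of report changes the outcome on $q$. Applying strategy-proofness before and after the change shows that the outcome agrees with her report both times. Changing reports one at a time, we obtain an upward closed family $\Win_q$ of \emph{winning coalitions} such that the outcome supports $q$ iff the set of its supporters is in $\Win_q$. Conversely, any procedure of this form is strategy-proof.

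Under unanimity, the full coalition wins and the empty one loses. Let the \emph{tolerance} $\tol(q)<m$ be the largest $r$ such that every coalition omitting at most $r$ agents is in $\Win_q$. The procedure is veto-free iff all tolerances are positive. For $e\not\subseteq d$ in $\K$, let $\tol(d/e)$ be the least tolerance of an issue in $Q$ supported by $d$ and rejected by $e$.

\begin{lemma}\label{lem:tol}
Fix a ballot and a unanimous, strategy-proof procedure on $\K$.
\begin{enumerate}
\item If $q\in Q$ is supported by $d\sqcap e$ and rejected by both $d$ and $e$, then $\tol(q)\geq\tol(d/e)+\tol(e/d)$.
\item If $\K$ is a sublattice of $E(W)$ and the procedure is veto-free, then $\K$ satisfies \eqref{eq:sd}.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The hypothesis makes $d$ and $e$ incomparable. Let $J$ be any set of at most $\tol(d/e)+\tol(e/d)$ agents. Split it into at most $\tol(d/e)$ agents reporting $e$ and at most $\tol(e/d)$ reporting $d$. Let all other agents report $d\sqcap e$. The outcome supports every issue in $Q$ supported by $d$ or by $e$. So it lies below $d\sqcap e$ and supports $q$. The supporters of $q$ are exactly the agents outside $J$, who therefore win.

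2. Suppose that $o=\alpha\sqcap\beta=\alpha\sqcap\gamma$ is strictly below $d=\alpha\sqcap(\beta\sqcup\gamma)$. Choose $q\in Q$ of least tolerance among the issues supported by $o$ and rejected by $d$. Since $d\subseteq\beta\sqcup\gamma$, one of $\beta,\gamma$ rejects $q$, say $\beta$. As $d\sqcap\beta=o$, item 1 gives $\tol(q)\geq\tol(d/\beta)+\tol(\beta/d)$. The choice of $q$ gives $\tol(\beta/d)\geq\tol(q)$. Hence $\tol(d/\beta)=0$, and someone has a veto.
\end{proof}

\begin{theorem}\label{thm:veto}
Consider a binary, strict or symmetric rule, with $n_0$ as in Theorem \ref{thm:main}.
\begin{enumerate}
\item In the Boolean type, $\nu(\A_n)=2$ for all $n\geq1$.
\item In the semilattice type, $2^{n-n_0-1}+1\leq\nu(\A_n)\leq2^{\ell n-1}+1$ for all $n>n_0$.
\item In the universal type, $\nu(\A_n)=\infty$ for all $n\geq n_0+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Use the thresholds as the ballot. A meet of thresholds supports no further threshold, so $\Phi(e_1,e_2)=e_1\sqcap e_2$ has all three properties. A single agent always has a veto.

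2. For the lower bound, let $\iota:\Con(2^Z)\to\A_n$ be an embedding with $|Z|=n-n_0$, and take any procedure with the three properties. For nonempty $Y\subseteq Z$, put $\rho(Y)=\tol(\iota\kappa_Y/\iota\tau)\geq1$. If $Y'\neq Y$ is nonempty, then $\kappa_Y\sqcup\kappa_{Y'}=\tau$. So an issue supported by $\iota\kappa_Y$ is rejected by $\iota\kappa_{Y'}$ iff it is rejected by $\iota\tau$. For distinct $x,y\in Y$ we have $\kappa_{Y\setminus\{x\}}\sqcap\kappa_{Y\setminus\{y\}}\subseteq\kappa_Y$. Lemma \ref{lem:tol}.1, applied to an issue attaining $\rho(Y)$, gives
\[\rho(Y)\geq\rho(Y\setminus\{x\})+\rho(Y\setminus\{y\}).\]
Hence $m>\rho(Z)\geq2^{|Z|-1}$.

For the upper bound we use a quota rule in the sense of \cite{DLquota}. Let $m=2^{\ell n-1}+1$, take the ballot $\{\kappa_v\mid v\neq\bar p\}$, and put $|v|=\sum_x|v_x-p|\leq\ell n$. \emph{Accept} $\kappa_v$ if at most $2^{|v|-1}$ agents reject it, and let $\Phi$ be the meet of the accepted issues. All these quotas lie between $1$ and $m-1$. So it suffices to show that every $\kappa_u$ on the ballot supported by $\Phi$ is accepted.

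By Lemma \ref{lem:semi}.2, $u$ is an irredundant join of profiles $v_1,\dots,v_j$ whose issues are accepted. If $j=1$ we are done. Otherwise each $v_i$ agrees with $u$ on a coordinate where none of the others does, so $|v_i|\leq|u|-(j-1)$ for all $i$. An agent who rejects $\kappa_u$ rejects some $\kappa_{v_i}$. The number of such agents is at most $j\,2^{|u|-j}\leq2^{|u|-1}$.

3. The lattice $\A_n$ contains $E(2^2)$ and so violates \eqref{eq:sd}. Apply Lemma \ref{lem:tol}.2.
\end{proof}

For the binary $\min$ rule we have $\A_n=\Con(2^n)$, so the bounds meet: the veto number is exactly $2^{n-1}+1$.

\begin{remark}\label{rem:anyscale}
For strict rules, the impossibility needs neither linear scales nor thresholds. Let $W$ be a finite product of finite sets, and let $\eta_x$ relate the profiles that differ at most on $x$. Suppose that $e\neq\epsilon$ relates no two profiles differing on exactly one parameter. Then $e\sqcap\eta_x=\epsilon$ for all $x$, whereas $e\sqcap\bigsqcup_x\eta_x=e$. So every sublattice containing $e$ and all the $\eta_x$ violates \eqref{eq:sd} and has veto number $\infty$.
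\end{remark}

\section{Deciding whether an agenda ties two candidates}\label{sec:complexity}

Fix a winning rule and a bound $k$. An instance of $\textsc{Tie}_k$ consists of a set $X$, two profiles in $L^X$, and a lattice term built from $\tau$, thresholds, and basic agendas of arity at most $k$. The question is whether the value of the term relates the two profiles.

\begin{theorem}\label{thm:complexity}
Consider a binary, strict or symmetric rule. In the Boolean and semilattice types, $\textsc{Tie}_k$ is solvable in polynomial time for every $k$. In the universal type, it is PSPACE-complete for all sufficiently large $k$.
\end{theorem}
\begin{proof}
In the first two types, all agendas are congruences for some $*_p$. Let $\gamma$ be the value of the term. It suffices to compute the least element $\mu_\gamma(w)$ of the class of a given $w$, which is the greatest element of $F(\gamma)$ below $w$. For a generator, this is a table lookup on at most $k$ coordinates, the others being set to $p$.

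Consider labellings $\lambda$ of the nodes of the term by profiles $\sle w$, subject to these constraints:
\begin{enumerate}
\item $\lambda(t)\sle\mu_\delta(\lambda(t))$ at a leaf $t$ carrying the generator $\delta$;
\item $\lambda(t')\sle\lambda(t)$ if $t'$ is a child of $t$;
\item $\lambda(t)\sle\lambda(t')\vee\lambda(t'')$ if $t=t'\sqcap t''$;
\item $\lambda(t)\sle\lambda(t')$ and $\lambda(t)\sle\lambda(t'')$ if $t=t'\sqcup t''$.
\end{enumerate}
By Lemma \ref{lem:semi}.3 and induction, the possible root labels are exactly the elements of $F(\gamma)$ below $w$. Every right-hand side is monotone in $\lambda$. Start with all labels equal to $w$, and repair a violated constraint by replacing its left side by the meet of its two sides. The labelling stays above every solution, and each label decreases at most $\ell|X|$ times. So we reach the greatest solution in polynomial time, and its root label is $\mu_\gamma(w)$.

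For any rule, $\textsc{Tie}_k$ is in PSPACE. A join is a reachability problem on $L^X$, which the usual recursive halving of paths solves in space $O(|X|^2)$, in addition to the space used for its two subterms.

In the universal type, take a two-sided switch $s=\{a,b\}$ and guards as in \eqref{eq:literals}. We reduce from the following PSPACE-complete problem \cite{GKMP}: given a 3-CNF formula and two satisfying assignments, can one be changed into the other by flipping one variable at a time while keeping the formula true? Discard tautological clauses, read $a,b$ as false and true, and take the set $Z$ of variables as parameters. Represent the literals $\neg x$ and $x$ by $P^x_a$ and $P^x_b$. For $z\in Z$, let $U_z$ be the guard stating that every clause in which $z$ occurs has a true literal on another variable.

On $s^Z\times\{c\}$, the relation $g_s(U_z;z)$ allows $z$ to be flipped in a satisfying assignment iff the result is again satisfying. So the class of a satisfying assignment under $\bigsqcup_zg_s(U_z;z)$ is its connected component. This relation is a polynomial-size lattice combination of $\epsilon$ and copies of $f^s_z$, $g_s(P^x_a;z)$ and $g_s(P^x_b;z)$. After adding constantly many auxiliary parameters, each copy is given by one of three fixed terms, renamed and met with the thresholds on the remaining parameters. It suffices to take $k$ at least as large as the arities in these three terms.
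\end{proof}

\section{The sum rule revisited}\label{sec:sum}

The hiring committee of \cite{CMPTW} uses total dominance, which on linear scales is of Boolean type. The couple choosing a car uses the sum rule, which is strict and ties $(0,1)$ with $(1,0)$. It is therefore of universal type. For this rule we can say more.

\paragraph{Many-valued scores.} With three or more equally spaced scores, meets and joins produce every question that can be asked about the candidates.

\begin{proposition}
For the sum rule on $\{0,\dots,\ell\}$ with $\ell\geq2$, we have $\A_X=E(L^X)$ whenever $|X|\geq3$.
\end{proposition}
\begin{proof}
Fix a step $s=\{a,a+1\}$. For any step $r=\{d,d+1\}$, the relation ${\sim_2}\sqcap(f^s_x\sqcup f^r_y)$ has the single nontrivial class $N_r=\{(a,d+1),(a+1,d)\}$. By Lemma \ref{lem:copy}, $N_r$ is an $s$-guard. Lemma \ref{lem:closure} lets us quantify a coordinate existentially, using the product agenda that frees it.

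Quantifying $x$ in $N_r$ gives the guard `$w_y\in r$' for each $r$. Intersecting two of these gives `$w_y=1$'. Intersect this with $N_{\{0,1\}}$ or $N_{\{1,2\}}$ and quantify $y$, to get `$w_x=a$' and `$w_x=a+1$'. Intersect these with $N_r$ and quantify $x$, to get `$w_y=d+1$' and `$w_y=d$'.

These constructions use only $x$, $y$ and the guarded parameter $z$, so they can be carried out in $\A_X$. Intersecting the resulting guards over all $y\neq z$ shows that every edge of the grid $L^X$ gives an atom belonging to $\A_X$. The grid is $2$-connected, so these atoms generate $E(L^X)$, as in the proof of Theorem \ref{thm:universal}.
\end{proof}

\paragraph{The meet-generated lattice.} Let $L=\{0,1\}$. For $Y\subseteq X$ and $0\leq k<|Y|$, let $q_{Y,k}$ be the issue `is the sum of the scores on $Y$ at most $k$?', and write $q_y$ for $q_{\{y\},0}$. The lattice $\D$ of \cite{CMPTW} consists of the meets of these issues. The \emph{common agenda} $\Diamond J$ of a coalition $J$ is the meet of those $q_{Y,k}$ that all its members support. Universality and vetoes persist in this setting.

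\begin{proposition}
Let $|X|\geq2$.
\begin{enumerate}
\item $\D$ has a principal ideal isomorphic to $E(X)$. Hence every finite lattice embeds in $\D$ for large enough $X$.
\item On the ballot of all $q_{Y,k}$, the unanimous, strategy-proof procedures $\D^m\to\D$ are exactly the maps $\Diamond J$ for a fixed nonempty coalition $J$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $e$ be the meet of all $q_{X,k}$ and all $q_{Y,|Y|-1}$ with $|Y|\geq2$. The former determine the size of the support of a profile. The latter determine the support itself if it has at least two elements. So the only nontrivial class of $e$ consists of the $|X|$ unit profiles. Any partition of this class is obtained by meeting $e$ with the issues $q_{B,0}$ for its blocks $B$. Thus $\D$ contains the entire ideal of $E(2^X)$ below $e$, which is isomorphic to $E(X)$. Now apply \cite{PT}.

2. Each $\Diamond J$ supports exactly the issues on the ballot that all of $J$ support, so it is unanimous and strategy-proof. For the converse we use the usual contagion argument (cf.~\cite{Monjardet,NP}). Suppose that a set $A$ of issues is minimal with $\bigsqcap A\subseteq q$, and take $S_a\in\Win_a$ for $a\in A$. Let agent $j$ report $\bigsqcap\{a\in A\mid j\in S_a\}$. The outcome supports $q$, and by minimality the supporters of $q$ are $\bigcap_aS_a$. So $\bigcap_aS_a\in\Win_q$. In particular $\Win_a\subseteq\Win_q$ for all $a\in A$.

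Let $y\in Y$ and $|Y|\geq2$. The set $\{q_x\mid x\in Y\}$ is minimal for each $q_{Y,k}$. Conversely, $q_y$ is determined by the $q_x$ with $x\in Y\setminus\{y\}$ together with all the $q_{Y,k}$. No $q_{Y,k}$ can be omitted, since it alone detects the score on $y$ when the other scores on $Y$ sum to $k$. Hence $\Win_{q_y}=\Win_{q_{Y,k}}$, and all issues have the same family of winning coalitions. Taking $|Y|=2$ shows that this family is closed under intersection. So it consists of the supersets of one nonempty coalition $J$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

For binary, strict and symmetric winning rules on finite linear scales, one trichotomy governs the algebra of agendas, their lattice logic, the possibility of agreeing on one without vetoes, and the cost of evaluating them. The two rules of \cite{CMPTW} lie at its two ends. Three questions remain open.

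\paragraph{Other rules and scales.} Theorem \ref{thm:universal} holds for every winning rule on a finite linear scale. However, we have not classified the rules on three or more scores that are neither strict nor symmetric. For non-linear scales we have proved only the impossibility in Remark \ref{rem:anyscale}.

\paragraph{Omitting thresholds.} On a binary scale, the thresholds are just the questions asking for the score on one parameter. On larger scales we use them to isolate a smallest tie. We do not know whether every strict rule with a tie still generates all finite lattices without them.

\paragraph{Coalitions and substitution.} Corollary \ref{cor:logic} concerns the lattice fragment of the multi-type language of \cite{CMPTW}. It would be useful to know whether the full logic, with its coalition and substitution operators, is complete over the lattices $\A_n$ of a single rule of universal type.

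\end{document}
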